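# Designing Non-Degenerate Periodic Spike Patterns: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memmesheimer and Timme determined all networks of pulse-coupled oscillatory neurons with delays that generate a given periodic spike pattern. We give a short proof for the patterns of their Letter, in which every neuron fires and no two events coincide at a neuron. Each neuron is described by the time at which it is due to fire. Between two of its spikes this time forms a staircase, whose constraints are linear and do not involve the shape of the rise function. If each neuron has an incoming link and fires once per period, the staircases fill a box. The existence criterion, the parameterization, the dimension and the possible coupling signs are read off from this box.

---

Neural circuits can repeat sequences of spikes with millisecond accuracy [1,2]. Model networks produce such sequences under global inhibition [3], and heterogeneous couplings can be tuned to create prescribed patterns near synchrony [4]. Memmesheimer and Timme [5] solved the inverse problem for arbitrary connectivity and delayed interactions. They described all networks that generate a non-degenerate periodic pattern, and parameterized them explicitly when each neuron fires once per period. The details, with extensions to coincident events and silent neurons, appear in [6]. Later work treated neurons that sum their inputs linearly, for which the couplings obey linear constraints [7,8]. That linearity is not available for a general rise function.

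The derivation in [5,6] has several stages. A comparison argument shows that periodic spikes imply periodic phases. Time is then folded onto a circle, arrivals are relabeled cyclically, and transfer functions are composed. Existence and parameterization are separate theorems, and sign constraints are met by choosing phases one after another. How much of this is needed?

In this Letter we obtain the design theorem of [5] from one change of variable. The idea of using the states at the arrival times as free parameters is due to [5]. The variable, a neuron's provisional next firing time, is familiar from event-driven simulation [9] (cf. also [3]). Once the two are combined, periodicity of the phases is a by-product, no compositions are needed, and one formula gives both the inhibitory and the excitatory realizations. We use no earlier result. At the end we also prove the stability statements announced in [5], on which the design theorem does not depend.

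Consider $N$ neurons on a directed graph with $E$ links, self-links allowed. The link $m\to l$ has a fixed delay $\tau_{lm}>0$ and a strength $\varepsilon_{lm}\in\mathbb R$. A *network* is a choice of these $E$ strengths. Neuron $l$ has a phase $\phi_l\in(B_l,\Theta_l]$, where $-\infty\le B_l<0<\Theta_l$. Its potential is $U_l(\phi_l)$, with $U_l$ continuous and strictly increasing [10]. The phase grows at unit speed. On reaching $\Theta_l$, the neuron fires and its phase is reset to $0$. A spike sent by $m$ arrives at $l$ after time $\tau_{lm}$ and adds $\varepsilon_{lm}$ to the potential. An input that lifts the potential to threshold or beyond triggers a spike at once. A subthreshold input $\varepsilon$ maps the phase $\phi$ to
$$H_\varepsilon(\phi)=U^{-1}(U(\phi)+\varepsilon).$$
Here and below we drop the neuron index where possible.

A *pattern* prescribes firing times that repeat with period $T$, a finite and nonzero number per period for each neuron. It thereby prescribes the arrival times as well. We assume throughout that it is *non-degenerate*: no two events, whether arrivals or firings, coincide at the same neuron. A network *realizes* the pattern if it has a trajectory, defined for all $t\in\mathbb R$, with exactly these firing times. The setting of [5] is the case of identical neurons with $\Theta=1$ and equal delays.

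When would a neuron fire if it received no further input? The answer is its *due time*
$$x(t)=t+\Theta-\phi(t).$$
Put $L=\Theta-B>\Theta$ and $V(s)=U(\Theta-s)$ for $0\le s<L$. Then $V$ is strictly decreasing and the potential is $V(x-t)$. The rules of the model become those of an alarm clock:

- $x$ is constant between events.
- When $t$ reaches $x$, the neuron fires and $x$ is set to $t+\Theta$.
- A subthreshold input $\varepsilon$ at time $\theta$ moves $x$ to the value $x'\in(\theta,\theta+L)$ with
$$\varepsilon=V(x'-\theta)-V(x-\theta).\tag{1}$$

Thus inhibition ($\varepsilon<0$) raises $x$, and excitation ($\varepsilon>0$) lowers it.

A *window* is the interval between two consecutive prescribed firing times $a<b$ of one neuron. Let $\theta_1<\dots<\theta_n$ be the arrival times at that neuron within the window, and let $\varepsilon_1,\dots,\varepsilon_n$ be the strengths of the links that carry these spikes. A link may occur more than once. Put $\theta_0=a$ and $\theta_{n+1}=b$. A *staircase* is a sequence $x_0,\dots,x_n$ with
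$$x_0=a+\Theta,\qquad x_n=b,\qquad x_{k-1}>\theta_k,\quad x_k<\theta_k+L\quad(1\le k\le n).\tag{2}$$

**Theorem 1.** *A network realizes a non-degenerate periodic pattern if and only if every window has a staircase such that*
$$\varepsilon_k=V(x_k-\theta_k)-V(x_{k-1}-\theta_k)\qquad(1\le k\le n).\tag{3}$$
*It suffices to check the windows that start within one period. The realizing trajectory is unique, and its phases have period $T$.*

*Proof.* On a realizing trajectory, $x$ has a constant value $x_k$ on each interval $[\theta_k,\theta_{k+1})$. The reset at $a$ gives $x_0=a+\Theta$. There is no firing inside the window, so $x_{k-1}>\theta_k$ and every input is subthreshold. Rule (1) then gives (3) and $x_k<\theta_k+L$. No spike arrives at $b$, so firing at $b$ means $x_n=b$.

Conversely, given the staircases, define $x(t)=x_k$ on $[\theta_k,\theta_{k+1})$ in every window of every neuron. By (2), $t$ reaches $x$ exactly at the prescribed firing times, where $x$ is reset correctly, and $x-t$ stays below $L$. The spikes sent therefore arrive exactly at the prescribed times $\theta_k$. By (3), the steps of $x$ at these times obey (1). So we have a trajectory of the whole network.

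Since $V$ is injective, (3) determines $x_1,\dots,x_n$ from $x_0$, which gives uniqueness. Conditions (2) and (3) are unchanged when $T$ is added to all times. Hence one period suffices, and $x(t+T)=x(t)+T$, that is, $\phi(t+T)=\phi(t)$. ∎

This is the characterization of [5]. Indeed, write $p_k=\Theta+\theta_k-x_k$ for the phase at $\theta_k$, and put $\Delta_k=\theta_{k+1}-\theta_k$. Then $p_0=0$, Eq. (3) reads $p_k=H_{\varepsilon_k}(p_{k-1}+\Delta_{k-1})$, and (2) reads
$$p_k<\Theta-\Delta_k\quad(0\le k<n),\qquad p_n=\Theta-\Delta_n,\tag{4}$$
together with $p_k>B$, which only says that $H$ is defined. Eliminating the $p_k$ from (4) gives the nested system, Eq. (7) of [5]. The inequality for $k=0$ is a standing assumption there. For a window without arrivals, (2) reduces to $b-a=\Theta$, so not every pattern can be realized.

Now let the pattern be *simple*, meaning that each neuron fires once per period. Each neuron then has one window per period, with $b=a+T$, and each of its incoming links occurs in that window exactly once. So (3) places no restriction on the staircase. It just defines the couplings.

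**Theorem 2.** *Suppose that every neuron has an incoming link. A simple non-degenerate pattern is realized by some network on the graph if and only if, for every neuron,*
$$\theta_1-a<\Theta,\qquad \theta_{k+1}-\theta_k<L\quad(1\le k\le n).\tag{5}$$
*In that case:*

*(a) Equation (3) maps an open box of dimension $E-N$ homeomorphically onto the set of all realizing networks.*

*(b) There is a realizing network in which every $\varepsilon_{lm}$ has the sign of $\Theta_l-T$. Conversely, the inputs to $l$ can all be $\le0$ only if $T\ge\Theta_l$, and all be $\ge0$ only if $T\le\Theta_l$. In either case, $T=\Theta_l$ forces them to vanish.*

*Proof.* The ends $x_0$ and $x_n$ of a staircase are fixed, and (2) requires of them that $a+\Theta>\theta_1$ and $b<\theta_n+L$. The other $n-1$ entries range independently over the intervals
$$\theta_{k+1}<x_k<\theta_k+L .$$
Staircases therefore exist exactly when (5) holds. Taken over all neurons, they fill an open box of dimension $\sum_l(n_l-1)=E-N$. By Theorem 1, Eq. (3) maps this box onto the realizing networks. The map is continuous, and solving (3) for $x_1,x_2,\dots$ in turn gives a continuous inverse. This proves (a).

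By (3), $\varepsilon_k$ has the sign of $x_{k-1}-x_k$. These differences sum to $\Theta-T$, which gives the converse in (b). For existence, take a small $\eta>0$ and set
$$x_k=\max(a+\Theta,\theta_{k+1})+k\eta\,(T-\Theta)\quad(0\le k<n),\qquad x_n=b.\tag{6}$$
By (5), $x_0=a+\Theta>\theta_1$. Also by (5), each maximum is less than $\theta_k+L$, and so is $x_k$ for small $\eta$. If $T>\Theta$, the maxima are nondecreasing and less than $b$, so the sequence rises strictly and $x_k>\theta_{k+1}$ for $k<n$. If $T\le\Theta$, every maximum equals $a+\Theta$. The sequence then falls strictly to $b$, or is constant when $T=\Theta$, and $x_k\ge b>\theta_{k+1}$ for $k<n$. In each case (6) is a staircase with the required signs. ∎

This completes the proof of the design theorem. On the complete graph, the realizing networks form a manifold of dimension $N(N-1)$, and (3) written in the phases $p_k$ is the parameterization in Eq. (8) of [5]. If the rise functions are smooth with $U'>0$, the map (3) and its recursive inverse are smooth, so the manifold is smoothly embedded. Excluding self-interactions or other connections only changes the graph. For $N\ge2$, removing the self-links lowers the dimension by $N$, provided (5) holds for the remaining arrivals. For $\Theta_l\equiv1$, formula (6) gives a purely inhibitory network if $T>1$ and a purely excitatory one if $T<1$.

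Condition (5) is the exact form of the "basic requirements" assumed in [5]. Its first part holds whenever the neuron has a self-link with delay less than $\Theta$, because its own spike then returns before $a+\Theta$. Its second part is void when $B=-\infty$, as for leaky integrate-and-fire neurons. It is a real restriction for Mirollo–Strogatz neurons, whose phase is bounded below.

What becomes of a realized pattern, simple or not, under a small perturbation? At a time without events, say $t=0$, we perturb the phases and the spikes in transit. The *shift* of a spike is its displacement from the corresponding spike of the pattern, and is infinite if the spike is missing. The pattern is *stable* if sufficiently small perturbations keep all shifts below any given bound. It is *unstable* if, for some $\rho>0$, arbitrarily small perturbations cause a difference greater than $\rho$ between the shifts of two spikes sent at most $T+\max\tau_{lm}$ apart in the pattern. A slow common drift thus does not count as instability.

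The following dichotomy was announced in [5] and established in [11]. The update rule (7) and the argument for part (a) are those of Jahnke, Memmesheimer and Timme [12]. They also follow perturbations along paths of the graph, as we do in part (b).

**Theorem 3.** *Let the $U_l$ be continuously differentiable with $U_l'>0$, and either all strictly concave or all strictly convex. Let the couplings be all inhibitory ($\le0$) or all excitatory ($\ge0$). Then every realized non-degenerate periodic pattern is*

*(a) stable in the concave inhibitory and the convex excitatory case;*

*(b) unstable in the other two cases, provided some link between two different neurons has nonzero strength.*

The proviso cannot be dropped, since uncoupled neurons are stable.

*Proof.* Delete the links of zero strength. Suppose that each neuron meets its events in the unperturbed order, and label the events by their unperturbed times. Let $\delta_l(t)$ be the displacement of the due time of $l$. A firing leaves $\delta$ unchanged and gives the new spike the shift $\delta$. A spike with shift $\sigma$ finds the receiver's phase displaced by $\sigma-\delta$ and leaves it displaced by $\sigma-\delta'$. By the mean value theorem,
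$$\delta'-\sigma=c\,(\delta-\sigma),\qquad c=H_\varepsilon'(\xi)=\frac{U'(\xi)}{U'(H_\varepsilon(\xi))},\tag{7}$$
where $\xi$ lies between the perturbed and the unperturbed phase. Hence $0<c<1$ in case (a), and $c>1$ in case (b).

(a) Here $\delta'$ lies between $\delta$ and $\sigma$, so the recursion never produces a displacement larger than the largest initial one. By periodicity, the order of events at each neuron and the strict inequalities in (2) hold with a uniform margin. They therefore persist for small perturbations. The displaced staircases then form the perturbed trajectory, by the converse argument of Theorem 1, which did not use periodicity.

(b) Choose a neuron $l$ with an input from another neuron. Let $A$ consist of $l$ and all neurons with a path to $l$, so that $A$ has no input from outside. Fix a small $\rho$, raise the due time of $l$ by any $\eta\in(0,\rho)$, and change nothing else. Suppose that the shift differences in the definition of instability never exceed $\rho$. Then the events keep their order at each neuron. A window contains boundedly many continuous updates, so each $\delta_q$ stays close to the shift of the last spike of $q$. In particular, $\delta-\sigma$ is small at every arrival, and $\kappa\le c\le K$ for constants $K\ge\kappa>1$.

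Let $D^+(t)$ and $D^-(t)$ be the largest and the smallest $\delta_q(t)$ with $q\in A$. By (7), an arrival pushes $\delta$ away from $\sigma$. Induction over the events shows that $D^+$ never decreases, $D^-$ never increases, and the shifts of the spikes traveling to $A$ lie between them. Thus $D^-\le0<\eta\le D^+$ at all times. By our supposition $D^+-D^-$ is bounded, so $D^+$ tends to a finite limit $D\ge\eta$.

Within $A$, put $u=D-\delta\ge0$ and $s=D-\sigma\ge0$. Equation (7) becomes $u'=cu-(c-1)s$, and since $u',s\ge0$,
$$u'\le Ku,\qquad s\le \frac{K}{\kappa-1}\,u .\tag{8}$$
It follows that there is a constant $C$ such that, for all $t\ge0$ and $q\in A$,
$$u_p(t+T)\le C\,u_q(t)\qquad\text{if } p=q \text{ or } p\to q \text{ is a link.}\tag{9}$$
For $p=q$, iterate the first bound in (8). For a link, let $p$ fire at $t'\in(t,t+T]$. This spike carries $s=u_p(t')$ and reaches $q$ after boundedly many other arrivals, so (8) bounds $s$ by a constant times $u_q(t)$. The first bound in (8) then carries the estimate from $t'$ to $t+T$.

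A neuron attaining $D^+(t)>0$ is $l$ or is reachable from $l$, since all others remain unperturbed. Every $p\in A$ therefore has a path to it with fewer than $N$ links. Applying (9) $N$ times gives
$$D-D^-(t+NT)\le C^N\bigl(D-D^+(t)\bigr).$$
The left side is at least $\eta$, while the right side tends to $0$. This contradiction proves instability. ∎

In summary, a network realizes a non-degenerate periodic pattern without silent neurons exactly when its couplings are the potential steps of staircases of due times. The pattern, thresholds, delays and phase ranges determine which staircases are allowed. The shape of the rise function enters only when steps are converted into couplings, and this conversion fixes each sign by the direction of the step alone. For simple patterns every link is used once, so the design problem reduces to choosing a point in a box. For other patterns the one further requirement is that repeated uses of a link yield the same strength. The coincident events and silent neurons covered in [6] lie outside the present treatment.

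---

[1] M. Abeles, H. Bergman, E. Margalit, and E. Vaadia, J. Neurophysiol. **70**, 1629 (1993).

[2] Y. Ikegaya *et al.*, Science **304**, 559 (2004).

[3] D. Z. Jin, Phys. Rev. Lett. **89**, 208102 (2002).

[4] M. Denker, M. Timme, M. Diesmann, F. Wolf, and T. Geisel, Phys. Rev. Lett. **92**, 074103 (2004); arXiv:cond-mat/0309103.

[5] R.-M. Memmesheimer and M. Timme, Phys. Rev. Lett. **97**, 188101 (2006); arXiv:q-bio/0601003.

[6] R.-M. Memmesheimer and M. Timme, Physica D **224**, 182 (2006); arXiv:q-bio/0606041. See Theorems 2, 3, 7, 12 and 13.

[7] H. Rostro, B. Cessac, J. C. Vasquez, and T. Viéville, arXiv:0905.4810.

[8] R.-M. Memmesheimer, R. Rubin, B. P. Ölveczky, and H. Sompolinsky, Neuron **82**, 925 (2014).

[9] R. Brette *et al.*, J. Comput. Neurosci. **23**, 349 (2007).

[10] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[11] R.-M. Memmesheimer and M. Timme, Discrete Contin. Dyn. Syst. **28**, 1555 (2010).

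[12] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008); arXiv:0705.3214.
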